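# Many Policies at One Fuzzy Cutoff: Local and Finite Identification under Rank Similarity, without First-Stage Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that policies sharing a fuzzy cutoff can be separated by comparing cohorts whose outcome distributions differ, even when all cohorts have the same first stage. The outcome is smoothly distributed and satisfies rank similarity, with smooth counterfactual maps common to the cohorts. Selection and policy interactions are otherwise unrestricted. With $J$ policy combinations, suppose that the cohorts' net flows into each proper group of combinations, as functions of the untreated outcome, span more than $(J-1)(J-2)/2$ dimensions on every interval. Then counterfactual outcomes are locally identified at a dense open set of outcome values, with a Hölder exponent that depends only on $J$. If the data are tame (for example, analytic on a compact support), only finitely many counterfactual maps meeting this condition fit them. The threshold is sharp, and "finitely many" cannot be improved to "one". For the two-policy before-and-after design with nonvanishing flows, we obtain a necessary and sufficient condition for local identification.

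**Keywords:** Fuzzy Difference-in-Discontinuities, Multiple Treatments, Rank Similarity, Web Geometry.
**JEL classification:** C14, C21, C26.

## 1 Introduction

This paper asks when the effects of several policies can be told apart if they all change at one cutoff and people choose which ones to take up. Galindo-Silva, Somé and Tchuente (2021, hereafter GST) posed the problem for two policies. Their results require equal jumps in take-up or additive effects. The main alternative in the literature requires first stages that differ across subpopulations. We show that differences in *outcome distributions* across cohorts can replace these restrictions, provided that the outcome is continuous and satisfies a form of rank similarity that is stable across cohorts.

At each outcome level, every cohort supplies one equation in $J-1$ unknown counterfactual outcomes. The usual rank condition asks that the Jacobian of this system have rank $J-1$. But if the cohorts share a take-up rule, the Jacobian has rank at most one, however many cohorts there are. Our condition asks instead for linear independence of the cohorts' flows as *functions* of the outcome.

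Under smoothness, Theorem 1 shows that more than $(J-1)(J-2)/2$ independent flows give local identification at a dense open set of outcome values. For tame data, it shows that finitely many counterfactual maps satisfy the condition and fit the data. These are not genericity statements, since they hold for every distribution that meets the assumptions. Theorem 2 shows that with one dimension fewer, even the signs of the effects can be unidentified. Theorem 3 settles local identification in GST's design when the flows do not vanish.

The threshold comes from geometry. If the solutions filled a surface, the level curves of the $J$ potential outcomes would form a *web* on it, and each cohort's equation would be an *abelian relation* of that web. Bol (1932) proved that a planar web of $J$ foliations has at most $(J-1)(J-2)/2$ independent abelian relations (see Pereira and Pirio, 2015). Our main technical step extends this bound to approximate relations on webs whose foliations collapse onto one another.

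Our model combines the rank similarity of Chernozhukov and Hansen (2005) with the counterfactual maps of Vuong and Xu (2017). As in Athey and Imbens (2006), a monotone map is held fixed across groups. Frandsen, Frölich and Melly (2012) study distributional effects of a single treatment at a cutoff. Grembi, Nannicini and Troiano (2016), Picchetti, Pinto and Shinoki (2024) and Leventer and Nevo (2024) study confounding policies under sharp assignment.

The closest work concerns models with fewer instruments than treatments. Kline and Walters (2016), Hull (2018) and Caetano and Escanciano (2021) use variation in the first stage across covariates. Caetano, Caetano and Escanciano (2020) show that, at a cutoff, such variation is necessary and sufficient when only mean effects are assumed homogeneous. Feng (2020) uses covariates that offset the instrument in the selection equation. Torgovitsky (2015) and D'Haultfœuille and Février (2015) need a continuous treatment. Loh (2019) proves that a binary instrument leaves at most $J!$ candidates when effects are constant and no proper group of treatments has a zero first stage. He also shows that uniqueness can fail. Our finiteness theorem concerns $J-1$ unknown functions rather than $J-1$ constants. Identification with a singular Jacobian goes back to Sargan (1983); see also Dovonon and Renault (2013).

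Section 2 develops the theory, Section 3 applies it to GST's design, and Section 4 concludes.

## 2 Theory: Separating the Effects of Policies That Share a Cutoff

We observe an outcome $Y$, a running variable $X$ with cutoff $t$, a cohort $C\in\{1,\dots,L\}$, and a state $D\in\{0,\dots,J-1\}$ recording which policies a person takes up. Two policies give $J=4$. A cohort can be a birth year, a survey year or a cell of predetermined covariates. The outcome is $Y=Y(D)$, and the potential outcome $Y(d)$ takes values in a known open interval $\mathcal Y_d$. A *group* is a nonempty proper subset of the states, and $\|\cdot\|$ is the maximum norm.

### 2.1 Identification

**Assumption 1.** For all $c$ and $u$, $P(Y(0)\le u\mid X=x,C=c)$ has the same limit as $x\downarrow t$ and as $x\uparrow t$.

This is the usual continuity condition. Outcome distributions may differ arbitrarily across cohorts.

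**Assumption 2.** There are increasing $C^\infty$ diffeomorphisms $h_d:\mathcal Y_0\to\mathcal Y_d$, with $h_0$ the identity, such that $Y(d)$ and $h_d(Y(0))$ have the same distribution given $(X,C,D)$.

This is rank similarity with maps common to the cohorts. It holds if $Y(d)=h_d(Y(0))$. Effects may vary with the untreated outcome, policies may interact, and people may select on the resulting gains. Take-up need not be monotone.

**Assumption 3.** In each cohort, the law of $(Y,D)$ given $X=x$ has a limit on each side of $t$, in the sense of pointwise convergence of distribution functions. The jumps
$$G_{cd}(y)=\lim_{x\downarrow t}P(Y\le y,D=d\mid X=x,C=c)-\lim_{x\uparrow t}P(Y\le y,D=d\mid X=x,C=c)$$
are $C^\infty$ on $\mathcal Y_d$.

Write $G_d=(G_{1d},\dots,G_{Ld})$. The first stage of state $d$ in cohort $c$ is the total mass $G_{cd}(\infty)$.

**Lemma 1** (Identified set). *Under Assumptions 1 to 3, the identified set $\mathcal H$ consists of all collections $h$ of maps of the kind in Assumption 2 such that*
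$$\sum_d G_d(h_d(u))=0\qquad\text{for all }u\in\mathcal Y_0.\tag{1}$$
*Each $h\in\mathcal H$ determines the distribution of every $Y(d)$ at the cutoff.*

**Proof.** By Assumption 2,
$$\sum_dP(Y\le h_d(u),D=d\mid X,C)=P(Y(0)\le u\mid X,C).$$
Assumption 1 then gives (1). The same identity gives the law of $Y(0)$, and hence that of $Y(d)$. Conversely, if $h$ solves (1), set $Y(0)=h_D^{-1}(Y)$ and $Y(d)=h_d(Y(0))$. This reproduces the data and satisfies Assumptions 1 and 2. ∎

The cutoff enters only through (1), so the identification results also apply to a binary instrument.

For $h\in\mathcal H$, define
$$F_d=G_d\circ h_d,\qquad q_d=F_d',\qquad q_B=\sum_{d\in B}q_d.$$
The component $q_{cB}(u)$ is the *flow* into group $B$ in cohort $c$: the net density of people with untreated outcome $u$ whom the cutoff moves into $B$. Let
$$b_k=\frac{(k-1)(k-2)}2.$$

**Assumption 4.** For every partition of the states into $k\ge2$ groups $B_1,\dots,B_k$, the $L$ functions $u\mapsto(q_{cB_1}(u),\dots,q_{cB_k}(u))$ span more than $b_k$ dimensions on every open interval.

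For $k=2$ this is relevance. The whole assumption holds if the flows into each single group span more than $b_J$ dimensions on every interval.

For example, let $q_{cd}=\pi_df_c$, where no proper subsum of the constants $\pi_d$ vanishes and the $f_c$ are $b_J+1$ normal densities with distinct means and a common variance. Then Assumption 4 holds, although the cohorts have identical first stages and the Jacobian of (1) has rank one.

Let $\mathcal H^*$ be the set of $h\in\mathcal H$ that satisfy Assumption 4. Call the data *tame* if all the $G_{cd}$ are definable in one o-minimal expansion of the real field (van den Dries, 1998). This covers functions analytic on a compact interval, piecewise polynomials, and finite combinations of normal or logistic distribution functions and densities (Speissegger, 1999). Finally, put
$$A_k=(k-1)(b_k+1),\qquad m=\prod_{k=2}^JA_k.$$

**Theorem 1** (Identification from differences in outcome distributions). *Let Assumptions 1 to 3 hold and let $h\in\mathcal H^*$.*

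*(a) For each $u$ in an open dense subset of $\mathcal Y_0$, there are $\gamma,\eta>0$ such that*
$$\Big\|\sum_dG_d(y_d)\Big\|\ge\gamma\,\|y-h(u)\|^{m}\quad\text{whenever }y_0=u\text{ and }\|y-h(u)\|\le\eta.\tag{2}$$

*(b) If the data are tame, then $\mathcal H^*$ is finite, and $h$ is an isolated point of $\mathcal H$ in the uniform topology.*

The proof rests on the following lemma. Its count of $b_k$ free derivatives is the one in the classical proof of Bol's bound (see Goldberg and Lychagin, 2006). The difference is that the relation is only approximate and the foliations coincide at $s=0$.

For an open interval $I$, let $R=C^\infty(I)[[s]]$. If $\delta\in sR$, then $F(u+\delta)$ denotes the formal series $\sum_jF^{(j)}(u)\delta^j/j!$.

**Lemma 2** (Bol's bound for approximate relations). *Let $k\ge2$, let $F_1,\dots,F_k:I\to\mathbb R^L$ be smooth, and let $\delta_1,\dots,\delta_k\in sR$. Suppose that each $\delta_a-\delta_{a'}$ with $a\ne a'$ has order at most $\kappa$ in $s$, with a leading coefficient that vanishes nowhere. If*
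$$H:=\sum_aF_a(u+\delta_a)\equiv0\pmod{s^N},\qquad N>A_k\kappa,$$
*then on some subinterval the $L$ functions $(F_{c1}',\dots,F_{ck}')$ span at most $b_k$ dimensions.*

**Proof.** Write $b=b_k$, and suppose that the span exceeds $b$ on every subinterval.

*Step 1: independent derivatives at a point.* Let $V_{-1}=\mathbb R^L$ and
$$V_r(u)=\{v\in\mathbb R^L:\ v\cdot F_a^{(i+1)}(u)=0\text{ for all }a\text{ and }0\le i\le r\}.$$
Shrink $I$ so that $V_0,\dots,V_b$ have constant dimension.

Suppose $V_r=V_{r+1}$ for some $-1\le r<b$. Differentiating the defining equations shows that the derivative of a smooth section of $V_r$ again lies in $V_r$. So $V_r$ does not depend on $u$. Since $V_r\subset V_0$, its codimension is at least the dimension of the span, which exceeds $b$. If there is no such $r$, the dimension falls at each of $b+1$ steps. In both cases $V_b$ has codimension at least $b+1$.

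We may therefore fix $u_0$ and keep only $b+1$ cohorts, chosen so that
$$v\in\mathbb R^{b+1}\ \text{ and }\ v\cdot F_a^{(r+1)}(u_0)=0\ \text{ for all }a\text{ and }0\le r\le b\quad\Longrightarrow\quad v=0.\tag{3}$$

*Step 2: differentiating the relation.* The derivations $\partial=\partial/\partial u$ and $\theta=s\,\partial/\partial s$ commute and preserve $s^NR$. Put
$$\varphi_a=\partial[F_a(u+\delta_a)],\qquad p_a=\frac{\theta\delta_a}{1+\partial\delta_a}.$$
Then $\varphi_a\equiv F_a'\pmod s$, and the chain rule gives $\theta[F_a(u+\delta_a)]=p_a\varphi_a$. Hence $\theta\varphi_a=\partial(p_a\varphi_a)$. By induction on $j$, for $0\le j\le r+1$,
$$\theta^j\partial^{r+1-j}H=\sum_ap_a^j\,\partial^r\varphi_a+\sum_a\sum_{i<r}\lambda_{aijr}\,\partial^i\varphi_a\equiv0\pmod{s^N}.\tag{4}$$
The coefficients $\lambda_{aijr}\in R$ do not depend on the cohort.

With $\epsilon=\delta_a-\delta_{a'}$, we have
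$$p_a-p_{a'}=\frac{(1+\partial\delta_{a'})\,\theta\epsilon-\theta\delta_{a'}\,\partial\epsilon}{(1+\partial\delta_a)(1+\partial\delta_{a'})}.$$
At $u_0$, the first term of the numerator has the same order as $\epsilon$, and the second has a higher order. Thus $p_a-p_{a'}$ has order at most $\kappa$ there.

*Step 3: elimination.* Evaluate all series at $u_0$. For $v\in\mathbb R[[s]]^{b+1}$, put $z_{ar}=v\cdot\partial^r\varphi_a$. Impose
$$z_{ar}=0\qquad\text{whenever }r\ge0\text{ and }a>r+2.$$
These are $(k-2)+\dots+1=b$ homogeneous linear equations in $b+1$ unknowns. They have a nonzero solution over the field of Laurent series. After multiplying it by a power of $s$, we have $v\in\mathbb R[[s]]^{b+1}$ and $v(0)\ne0$.

We claim that for $0\le r\le b$ and all $a$, the order of $z_{ar}$ is at least $N-(r+1)(k-1)\kappa$. Assume this for indices below $r$, and let $n=\min(k,r+2)$. By (4),
$$\sum_{a\le n}p_a^j\,z_{ar}\equiv0\pmod{s^{N-r(k-1)\kappa}},\qquad j=0,\dots,n-1.$$
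Fix $a\le n$, and combine these congruences using the coefficients of the polynomial $\prod_{a'\le n,\,a'\ne a}(x-p_{a'})$. The result is
$$z_{ar}\prod_{a'\le n,\ a'\ne a}(p_a-p_{a'})\equiv0\pmod{s^{N-r(k-1)\kappa}}.$$
The product has order at most $(k-1)\kappa$, which proves the claim.

Since $N>(b+1)(k-1)\kappa$, every $z_{ar}$ with $r\le b$ vanishes at $s=0$. That is, $v(0)\cdot F_a^{(r+1)}(u_0)=0$, contradicting (3). ∎

We also use three standard facts about semialgebraic sets (Bochnak, Coste and Roy, 1998; van den Dries, 1998).

1. Sets defined from semialgebraic sets by quantifiers and Boolean operations are semialgebraic.
2. Every point in the closure of a semialgebraic set is the starting point of a real-analytic arc that otherwise lies in the set.
3. The projection of a semialgebraic set is a finite union of semialgebraic smooth submanifolds, over each of which the projection has a smooth section.

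**Proof of Theorem 1.** *(a)* Write $y_d=h_d(u+\delta_d)$ with $\delta_0=0$. Locally, $\|y-h(u)\|$ is comparable to $\|\delta\|$. Let $P_u$ be the Taylor polynomial of degree $m$, at zero, of $\delta\mapsto\sum_dF_d(u+\delta_d)$. Then $P_u(0)=0$, and (2) fails exactly on the set
$$E=\Big\{u:\ \liminf_{\delta\to0}\|P_u(\delta)\|/\|\delta\|^m=0\Big\}.$$

By Fact 1, $E$ is the preimage of a semialgebraic set under the smooth map $u\mapsto P_u$. Any such preimage is a finite Boolean combination of open sets, so its boundary is nowhere dense. It therefore suffices to show that $E$ contains no interval. Suppose that it does.

*A smooth family of arcs.* For $u\in E$, apply Fact 2 at the origin to
$$\{(\delta,\varepsilon):\ \delta\ne0,\ \|P_u(\delta)\|<\varepsilon\|\delta\|^m\}.$$
This gives an arc $\delta(s)$ of some order $\nu\ge1$ with $P_u(\delta(s))\equiv0\pmod{s^{m\nu+1}}$. We may truncate the arc at degree $m\nu$.

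For each $\nu$, the pairs consisting of a polynomial map and such a truncated arc form a semialgebraic set. Fact 3 thus gives countably many submanifolds that together contain every $P_u$ with $u\in E$. Each carries a fixed $\nu$ and a smooth choice of arc. By Baire's theorem, the preimage of one of them is somewhere dense. Its boundary is nowhere dense, so it contains an interval $I$.

On $I$ we now have polynomials $\delta_d\in sR$, with $\delta_0=0$ and smallest order $\nu$. The Taylor remainder has order at least $(m+1)\nu$, so
$$\sum_dF_d(u+\delta_d)\equiv0\pmod{s^{m\nu+1}}.\tag{5}$$
Shrink $I$ so that every coefficient of every $\delta_d-\delta_e$ is either identically zero or nowhere zero. Let $\kappa_{de}\in\{\nu,\nu+1,\dots,\infty\}$ be the order of $\delta_d-\delta_e$.

*Grouping the states.* For each $\tau$, the relation $\kappa_{de}>\tau$ is an equivalence relation. Let $\mathcal P(\tau)$ be its partition. Start from $\tau=\nu$, where there are at least two blocks. If $\mathcal P(\tau)$ has $k$ blocks and $\mathcal P(A_k\tau)\ne\mathcal P(\tau)$, replace $\tau$ by $A_k\tau$ and repeat.

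Each replacement increases the number of blocks. The process therefore stops at a partition into $k\ge2$ groups for which $A_k\tau\le m\nu$. Orders between groups are at most $\tau$, and orders within groups exceed $A_k\tau$.

Choose one $\delta_B$ from each group $B$, and put $F_B=\sum_{d\in B}F_d$. Then (5) gives
$$\sum_BF_B(u+\delta_B)\equiv0\pmod{s^{A_k\tau+1}}.$$
By Lemma 2, the flows into these $k$ groups span at most $b_k$ dimensions on some interval. This contradicts Assumption 4.

*(b)* Let $Z_u=\{y:\ y_0=u,\ \sum_dG_d(y_d)=0\}$. For $y\in Z_u$, let $\rho(u,y)$ be the smaller of one and the distance from $y$ to the rest of $Z_u$. The set $\{(u,y):y\in Z_u,\ \rho(u,y)>0\}$ is definable. Its fibres are discrete and hence finite.

By o-minimal cell decomposition, deleting finitely many points splits $\mathcal Y_0$ into finitely many intervals with the following property. Over each interval, this set is a finite union of graphs of continuous functions, and $\rho$ is continuous along each graph.

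A member of $\mathcal H$ that meets one of these graphs follows it over the whole interval. Indeed, the set of agreement is closed, and it is open because $\rho$ is positive and continuous. By (a), each member of $\mathcal H^*$ meets a graph over every interval. There are finitely many choices of graphs, so $\mathcal H^*$ is finite.

Finally, pick one point $u_i$ in each interval. If $\tilde h\in\mathcal H$ and $\|\tilde h(u_i)-h(u_i)\|<\rho(u_i,h(u_i))$ for all $i$, then $\tilde h(u_i)=h(u_i)$ for all $i$. Hence $\tilde h=h$. ∎

Assumption 4 can be checked from the data at any candidate $h$. For up to five states, and so for any two policies, it follows from conditions that do not involve the candidate.

**Corollary 1** (Observable conditions). *Let $J\le5$, let Assumptions 1 to 3 hold, and let the $G_{cd}$ be analytic and tame. Suppose that, for each $d$, the functions $G_{1d}',\dots,G_{Ld}'$ span more than $b_J$ dimensions. Suppose also that every group has a nonzero first stage in some cohort. Then $\mathcal H$ has finitely many analytic members.*

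**Proof.** Let $h\in\mathcal H$ be analytic. For each group $B$, some $q_{cB}$ is analytic with nonzero integral, so it vanishes on no interval. This gives Assumption 4 for $k=2$. A partition of at most five states into $k\ge3$ groups contains a singleton $\{d\}$. The flows $G_{cd}'(h_d)h_d'$ span more than $b_J\ge b_k$ dimensions on every interval. Hence $h\in\mathcal H^*$, and Theorem 1(b) applies. ∎

### 2.2 Sharpness and Uniqueness

Neither the threshold nor the word "finite" in Theorem 1 can be improved. The first construction below is an instance of Abel's addition theorem, the classical source of webs that attain Bol's bound.

**Theorem 2** (Sharpness). *Let $J\ge3$. Each of the following occurs in a design with tame data that satisfies Assumptions 1 to 3.*

*(a) There are $b_J$ cohorts, the flows into every group span exactly $b_J$ dimensions on every interval, and $\mathcal H$ contains a continuous family through the true $h$. For any two states, this family includes positive, zero and negative average effects.*

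*(b) Given any $L>b_J$, all $L$ cohorts have the same first stage and $\mathcal H^*$ has at least $(J-1)!$ members.*

In (a), Assumption 4 fails only for the partition into singletons, and only by one dimension.

**Proof.** *(a)* Choose a real polynomial $P$ of degree $J$ with $J-1$ distinct complex critical values, such that $P(x)=u$ has $J$ distinct real roots $x_d(u)$ for all $u\in[-1,1]$. A generic small perturbation of twice the Chebyshev polynomial will do. Index the cohorts by the $b_J$ pairs $c=(i,j)$ of nonnegative integers with $i+j\le J-3$, and set
$$\Gamma_c(x)=\int_0^xz^iP(z)^j\,dz.$$

For small $s$, let $x_d(v,s)$ be the root of $P(x)=v+sx$ near $x_d(v)$. The differential of $\sum_d\Gamma_c(x_d(v,s))$ is
$$\sum_d\frac{x_d^i(v+sx_d)^j}{P'(x_d)-s}\,(dv+x_d\,ds).$$
By Lagrange interpolation, $\sum_dQ(x_d)/(P'(x_d)-s)=0$ for every polynomial $Q$ of degree at most $J-2$. So the differential vanishes, and
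$$\sum_d\Gamma_c(x_d(v,s))\ \text{ is constant in }(v,s).\tag{6}$$

For small $\varepsilon>0$, put $G_{cd}(u)=\varepsilon[\Gamma_c(x_d(u))-\Gamma_c(x_d(-1))]$. Let all potential outcomes equal one uniform variable $U$ on $(-1,1)$. Given $U=u$, let state $d$ have probability $1/J$ below the cutoff and $1/J+2G_{cd}'(u)$ above it. These probabilities sum to one by (6), and they generate the jumps $G_{cd}$.

Now take $s(v)=\sigma(1-v^2)$ with $|\sigma|$ small, and define
$$u_d(v)=v+s(v)\,x_d(v,s(v)).$$
Each $u_d$ is an increasing diffeomorphism of $[-1,1]$, and $x_d(u_d(v))=x_d(v,s(v))$. By (6), the maps $h_d^\sigma=u_d\circ u_0^{-1}$ solve (1). Throughout $(-1,1)$, the difference $h_d^\sigma-h_e^\sigma$ has the sign of $\sigma(x_d-x_e)$. This proves the claim about average effects.

It remains to compute the span. Suppose that $\sum_{d\in B}\Gamma(x_d(u))$ is constant on an interval, where $B$ is a group and $\Gamma$ is a linear combination of the $\Gamma_c$. The monodromy group of $P$ is transitive and generated by transpositions, so it is the full symmetric group. By analytic continuation, the sum over every set of $|B|$ roots equals the same constant.

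Comparing sets that differ in one root shows that all the $\Gamma(x_d(u))$ are equal, and hence constant. So $\Gamma'=0$. The polynomials $z^iP(z)^j$ have distinct degrees, so the combination is trivial.

*(b)* Choose numbers $\pi_d$ that sum to zero, have no vanishing proper subsum, and satisfy $\sum_d|\pi_d|<2$. Let $N_c$ be normal distribution functions with unit variance and distinct means, and put
$$G_{cd}(y)=\int_0^{\pi_d}N_c(y-z)\,dz.$$
Let $w=(1-\frac12\sum_d|\pi_d|)/J$. Take $P(Y\le y,D=d\mid X,C=c)$ to be $wN_c+\max(-G_{cd},0)$ below the cutoff and $wN_c+\max(G_{cd},0)$ above it. These are valid tame data, with first stage $\pi$ in every cohort.

List the states in any order that begins with $0$. Let $\beta_d$ be the sum of the $\pi_e$ that precede $d$, and set $h_d(u)=u-\beta_d$. Then
$$\sum_dG_{cd}(h_d(u))=\sum_d\int_{\beta_d}^{\beta_d+\pi_d}N_c(u-z)\,dz=0,$$
because the integrals telescope. The $\beta_d$ are distinct, and the successor of $d$ is the state $e$ with $\beta_e=\beta_d+\pi_d$. So the $(J-1)!$ orders give distinct solutions.

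For each solution, $q_{cB}=\psi_B*N_c'$, where $\psi_B$ is bounded, has compact support, and has integral $\sum_{d\in B}\pi_d\ne0$. A linear relation among these flows on an interval holds everywhere, by analyticity. Taking Fourier transforms near zero gives the same relation among the $N_c'$, so the relation is trivial. Thus Assumption 4 holds. ∎

Uniqueness does hold in a leading case where the Jacobian has rank one. The researcher need not know that this case applies.

**Proposition 1** (A common take-up rule). *Let Assumptions 1 to 3 hold. Suppose that, at the true $h$, $q_{cd}(u)=\pi_d(u)f_c(u)$ with $\pi_d$ and $f_c$ continuous and $\sum_d\pi_d=0$. Suppose that $\sum_{d\in B}\pi_d(u)\ne0$ for all groups $B$ and all $u$. Suppose also that $\det[f_c(v_i)]_{c,i\le J-1}\ne0$ whenever $v_1<\dots<v_{J-1}$. Then $\mathcal H=\{h\}$.*

**Proof.** Take points $u_d$ that are not all equal, and let $\psi(v)=\sum_{d:\,u_d>v}\pi_d(v)$. Then $\sum_dF_{cd}(u_d)=\int\psi f_c$. The function $\psi$ vanishes outside $[\min u_d,\max u_d]$. Divide this range into $J-1$ intervals $I_i$, inside each of which $\psi$ is continuous and nonzero. The matrix $[\int_{I_i}\psi f_c]$ has determinant
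$$\int_{I_1\times\dots\times I_{J-1}}\det[f_c(v_i)]\prod_i\psi(v_i)\,dv,$$
which is nonzero because the integrand has constant sign. So its row sums $\int\psi f_c$ cannot all vanish. ∎

### 2.3 Estimation and Inference

Suppose that observations are independent given the $(X_i,C_i)$. Suppose also that $P(Y\le y,D=d\mid X=x,C=c)$ has second derivative in $x$ bounded by $K$ on each side of $t$. Let
$$\hat G_{cd}(y)=\sum_iw_{ci}\,1\{Y_i\le y,D_i=d\}$$
be the difference between the two local linear intercepts in cohort $c$. Bounding the bias as in Armstrong and Kolesár (2018), set
$$\varepsilon_n=\max_c\Big\{\frac K2\sum_i|w_{ci}|(X_i-t)^2+\|w_c\|_2\Big(4+\sqrt{\tfrac12\log(JL/\alpha)}\Big)\Big\},$$
$$\hat S(u)=\Big\{y:\ y_0=u,\ \Big\|\sum_d\hat G_d(y_d)\Big\|\le J\varepsilon_n\Big\}.$$

**Proposition 2** (Confidence sets). *Under these conditions and Assumptions 1 to 3, the following hold together with probability at least $1-\alpha$. First, $h(u)\in\hat S(u)$ for all $u$ and all $h\in\mathcal H$. Second, wherever (2) holds, every point of $\hat S(u)$ within $\eta$ of $h(u)$ lies within $(2J\varepsilon_n/\gamma)^{1/m}$ of it.*

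**Proof.** The first term in $\varepsilon_n$ bounds the bias, by Taylor's theorem. For each $(c,d)$, symmetrization and Doob's $L^2$ inequality bound the expected supremum of the centred process by $4\|w_c\|_2$. Changing observation $i$ moves this supremum by at most $|w_{ci}|$. McDiarmid's inequality and a union bound then give $\sup_{c,d,y}|\hat G_{cd}(y)-G_{cd}(y)|\le\varepsilon_n$ with probability at least $1-\alpha$. Both claims follow from (1), (2) and the triangle inequality. ∎

Coverage does not require Assumption 4. If $X$ has a positive continuous density at $t$ in each cohort and the bandwidth is of order $n^{-1/5}$, then $\varepsilon_n=O_p(n^{-2/5})$. The local radius is then $O_p(n^{-2/(5m)})$.

## 3 Application: Fuzzy Difference-in-Discontinuities

GST consider a new policy $O$ and an older policy $M$. The states are $d=om\in\{00,01,10,11\}$, and the effect of interest compares $Y(11)$ with $Y(01)$.

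### 3.1 Equal First Stages

GST's Assumption 5 says that $O$, $M$ and $OM$ have equal jumps after the reform. In our notation, $G_{10}$ and $G_{01}$ have total mass zero. Under self-selection, this does not give their estimand a causal meaning.

To see this, take three equally likely types, which the cutoff moves from $00$ to $11$, from $00$ to $10$, and from $10$ to $11$. All three jumps equal $2/3$. Let $Y(00)=Y(01)=0$ and $Y(11)=1$ for everyone. Let $Y(10)=6$ for the third type and $Y(10)=1$ for the others. The mean outcome jumps by $(1+1-5)/3=-1$ after the reform, and by zero before it.

GST's Assumptions 1, 4, 5 and 6 hold, and their estimand equals $-3/2$. Yet $Y(11)-Y(01)=1$ for every person. Their Theorem 4 therefore does not hold as stated. Their Theorem 1, which excludes self-selection, is unaffected.

### 3.2 Identification of the New Policy

Add a pre-reform cohort $0$ in which only states $00$ and $01$ occur, and suppose that $G_{0,01}'>0$. Equation (1) for this cohort identifies
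$$h_{01}=G_{0,01}^{-1}\circ(-G_{0,00}).$$
For the post-reform cohorts $1,\dots,L$, the curve $G_*=G_{00}+G_{01}\circ h_{01}$ is then known. What remains is the three-state system
$$G_*(u)+G_{10}(y_{10})+G_{11}(y_{11})=0.\tag{7}$$

If $G_{10}\equiv0$ and $G_{1,11}'>0$, one post-reform cohort identifies $h_{11}$. This requires zero net flow into state $10$ at every outcome level, which is stronger than zero total flow. The next theorem covers the case in which all three flows are present.

**Theorem 3** (The before-and-after design). *Let Assumptions 1 to 3 hold, with a pre-reform cohort as above. Suppose that none of $G_*$, $G_{10}$ and $G_{11}$ is constant on any interval, and let $h\in\mathcal H$.*

*(a) Suppose that, on some interval, the post-reform flows $(q_{c*},q_{c,10},q_{c,11})$ span only one dimension. Then $\mathcal H$ contains a continuous family through $h$ along which $h_{11}$ varies.*

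*(b) Otherwise, (2) holds for system (7) with exponent $2$ on an open dense set, and $h$ is isolated in $\mathcal H$ if the data are tame. This case applies to every $h\in\mathcal H$ if no arc of the curve $G_{11}$ is straight. For tame data, $\mathcal H$ is then finite.*

*(c) Suppose that, for $d=10$ and $d=11$, $G_{1d}'>0$ and $G_{2d}'/G_{1d}'$ is strictly increasing. Then (7) has at most two solutions for each $u$.*

**Proof.** *(a)* On a subinterval, $q_{cd}=a_c\bar q_d$ for constants $a_c$, with $\bar q_{10}$ and $\bar q_{11}$ nowhere zero. Let $\delta_1$ be a small smooth function with compact support in this subinterval. By the implicit function theorem,
$$\int_u^{u+\delta_1(u)}\bar q_{10}+\int_u^{u+\delta_2(u)}\bar q_{11}=0$$
has a small smooth solution $\delta_2$ with the same support. The maps $h_{10}(u+\delta_1(u))$ and $h_{11}(u+\delta_2(u))$ solve (7). Scaling $\delta_1$ gives the family.

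*(b)* Assumption 4 holds for system (7), since $b_2=0$ and $b_3=1$. Flows of dimension one would make an arc of $G_{11}$ straight. So all claims except the exponent follow from Theorem 1.

Where $q_{10}$ and $q_{11}$ are linearly independent, (2) holds with exponent one. Consider instead an interval on which they are dependent. On an open dense subset of it, $q_{10}=\lambda q_{11}$ with $\lambda\notin\{0,-1\}$, because none of the three flows vanishes on an interval. On a further open dense subset, $q_{11}$ and $q_{11}'$ are independent, since otherwise all flows would have one fixed direction on some interval.

At such a point, with $y_{10}=h_{10}(u+\delta_1)$ and $y_{11}=h_{11}(u+\delta_2)$, the left side of (7) equals
$$q_{11}\big[\lambda\delta_1+\delta_2+O(\|\delta\|^2)\big]+\tfrac12q_{11}'\big[\lambda\delta_1^2+\delta_2^2\big]+O(\|\delta\|^3).$$
On the line $\lambda\delta_1+\delta_2=0$, the second bracket is $\lambda(1+\lambda)\delta_1^2$. So the second term is of exact order $\|\delta\|^2$ in a narrow cone around this line. Outside the cone, the first term is of exact order $\|\delta\|$. This gives exponent $2$.

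*(c)* Let $a=G_{1,10}(y_{10})$. The equation for cohort 1 makes $y_{11}$ a decreasing function of $a$ on an interval. As a function of $a$, the equation for cohort 2 has derivative
$$\frac{G_{2,10}'(y_{10})}{G_{1,10}'(y_{10})}-\frac{G_{2,11}'(y_{11})}{G_{1,11}'(y_{11})},$$
which is strictly increasing. A strictly convex function has at most two zeros. ∎

Under the conditions of Theorem 3, a single post-reform cohort always falls under (a), whether or not the first stages are equal. Two post-reform cohorts fall under (b) if their net inflows into state $11$ are proportional on no interval of outcomes. The local radius in Proposition 2 is then $O_p(n^{-1/5})$.

## 4 Discussion and Conclusion

Under stable rank similarity, a cutoff can separate several policies without equal jumps, additive effects or variation in the first stage. What matters is how many linearly independent outcome profiles the cutoff moves. For two policies, a pre-reform cohort and two suitably different post-reform cohorts suffice for local identification.

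The results have limits. Stable rank similarity is a substantive restriction and needs a continuous outcome. In GST's Medicare setting it could apply to medical spending, but not to their binary measures of access. The general conclusion is local or finite identification, and Theorem 2(b) shows that uniqueness needs further conditions. Cohorts that barely differ will give wide confidence sets. Finally, the exponent $m$ is not sharp: it equals $4$ for three states, where the argument for Theorem 3(b) gives $2$. The best exponent for general $J$ remains open.

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86, 655–683.

Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica*, 74, 431–497.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

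Bol, G. (1932). On n-webs of curves in a plane. *Bulletin of the American Mathematical Society*, 38, 855–857.

Caetano, C., Caetano, G. and Escanciano, J. C. (2020). Regression discontinuity design with multivalued treatments. arXiv:2007.00185.

Caetano, C. and Escanciano, J. C. (2021). Identifying multiple marginal effects with a single instrument. *Econometric Theory*, 37, 464–494.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica*, 73, 245–261.

D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83, 1199–1210.

Dovonon, P. and Renault, E. (2013). Testing for common conditionally heteroskedastic factors. *Econometrica*, 81, 2561–2586.

Feng, J. (2020). Matching points: Supplementing instruments with covariates in triangular models. arXiv:1904.01159.

Frandsen, B. R., Frölich, M. and Melly, B. (2012). Quantile treatment effects in the regression discontinuity design. *Journal of Econometrics*, 168, 382–395.

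Galindo-Silva, H., Somé, N. H. and Tchuente, G. (2021). Fuzzy difference-in-discontinuities: Identification theory and application to the Affordable Care Act. arXiv:1812.06537, April 2021 version.

Goldberg, V. V. and Lychagin, V. V. (2006). Abelian equations and rank problems for planar webs. arXiv:math/0605124.

Grembi, V., Nannicini, T. and Troiano, U. (2016). Do fiscal rules matter? *American Economic Journal: Applied Economics*, 8(3), 1–30.

Hull, P. (2018). IsoLATEing: Identifying counterfactual-specific treatment effects with cross-stratum comparisons. SSRN 2705108.

Kline, P. and Walters, C. R. (2016). Evaluating public programs with close substitutes: The case of Head Start. *Quarterly Journal of Economics*, 131, 1795–1848.

Leventer, D. and Nevo, D. (2024). Correcting invalid regression discontinuity designs using multiple time-period data. arXiv:2408.05847.

Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.

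Pereira, J. V. and Pirio, L. (2015). *An Invitation to Web Geometry*. Springer.

Picchetti, P., Pinto, C. C. X. and Shinoki, S. T. (2024). Difference-in-discontinuities: Estimation, inference and validity tests. arXiv:2405.18531.

Sargan, J. D. (1983). Identification and lack of identification. *Econometrica*, 51, 1605–1633.

Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *Journal für die reine und angewandte Mathematik*, 508, 189–211.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica*, 83, 1185–1197.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Vuong, Q. and Xu, H. (2017). Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. *Quantitative Economics*, 8, 589–610.
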